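\documentclass[a4paper,10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\PT}{\mathrm{PT}}
\newcommand{\GPT}{\mathrm{GPT}}
\newcommand{\Part}{\mathrm{Part}}
\newcommand{\dAbs}{\mathrm{dAbs}}
\newcommand{\EX}{\mathrm{EX}}
\newcommand{\AX}{\mathrm{AX}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\pad}{pad}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Odd}{Odd}
\DeclareMathOperator{\Next}{Next}
\DeclareMathOperator{\nx}{nx}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\Large\bf Tight Iteration Bounds for the Generalized Paige-Tarjan Algorithm\\
with Finitely Many $\mu$-Calculus Operators}
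\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ranzato and Tapparo's generalized Paige-Tarjan algorithm $\GPT$ refines an abstract model by applying the operators of a temporal language to the sets that the model already represents. Many languages lead to the same output: on partitions, every set of $\mu$-calculus operators that contains $\EX$ yields bisimulation equivalence. We ask whether a well-chosen finite set of operators reaches this output in fewer iterations. On $n$-state Kripke structures of out-degree one the worst-case gain is exponential: one fixed operator admits runs of $O(\log n)$ iterations, and this is optimal. With out-degree two the gain disappears. For every finite set of $\mu$-calculus operators there are deterministic two-letter automata that require $\Omega(n)$ iterations, even if each iteration applies all the operators to all unions of blocks. For the instance of $\GPT$ that computes simulation equivalence we prove an $\Omega(n^2)$ bound, for every finite set of existential $\mu$-calculus operators. Up to constants that depend on the operators, these two bounds equal the heights of the corresponding lattices of abstract models. They extend to arbitrary fixpoint operators the lower bounds known for refinement by predecessors.
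\end{abstract}

\section{Introduction}

\paragraph*{Motivations.}
The basic Paige-Tarjan algorithm $\PT$~\cite{pt87} computes bisimulation equivalence by repeatedly splitting a partition along the set of predecessors of a union of blocks. An iteration moves information across one transition only, so a path with $n$ states and a labelled endpoint already takes $n-2$ iterations. Performing all the available splits in parallel does not help~\cite{gmv23}.

Ranzato and Tapparo~\cite{rt08} observed that the predecessor operator $\EX$ is a parameter of this procedure. Their algorithm $\GPT$ accepts any finite set $F$ of operators, and they vary $F$ in order to compute different equivalences. One can also vary $F$ and keep the equivalence. Formulae of the $\mu$-calculus never distinguish bisimilar states, so we may add to $\EX$ an until operator, a fairness operator, or the winning region of a parity game, and the output stays the same. Such an operator carries information across the whole structure in one iteration, and many of them, like $\EX$, can be evaluated in linear time. This raises the following question.
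\begin{center}
\emph{Is there a language for which $\GPT$ computes the same equivalence in substantially fewer iterations?}
\end{center}
To our knowledge it has not been considered before. We answer it for operators definable in the $\mu$-calculus, on both lattices of abstract models used in~\cite{rt08}.

\paragraph*{The GPT Algorithm.}
Let $\Sigma$ be a finite set of states. We identify an abstract domain with the family of subsets of $\Sigma$ that it represents. A partition $P$ corresponds to the Boolean algebra $\pad(P)$ of all unions of its blocks; these domains form the lattice $\Part$. The families that contain $\varnothing$ and $\Sigma$ and are closed under union and intersection form the lattice $\dAbs$ of disjunctive domains. For $\cA\in\{\Part,\dAbs\}$, let $\langle X\rangle_\cA$ be the smallest family in $\cA$ that includes $X\subseteq\wp(\Sigma)$. Started from the partition $P_\ell$ given by the state labels, the algorithm is the following.
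\begin{center}
{\small
$\begin{array}{|l|}
\hline
~A:=\pad(P_\ell);\\
~\textbf{while } f(\vec S)\notin A \text{ for some $f\in F$ and some tuple $\vec S$ of sets in $A$ } \textbf{do}~\\
~~~~~~\textbf{choose } \text{such $f$ and $\vec S$};\\
~~~~~~A:=\langle A\cup\{f(\vec S)\}\rangle_\cA;\\
~\textbf{endwhile}\\
~\textbf{output: } A; \hfill \GPT^{\cA}_F~\\
\hline
\end{array}$}
\end{center}
For $F=\{\EX\}$, the instance on $\Part$ is $\PT$, and the instance on $\dAbs$ computes simulation equivalence~\cite{rt08}. We call an iteration a \emph{step}. A \emph{round} is the more powerful operation that adds all the sets $f(\vec S)$ at once. Our upper bound counts steps and our lower bounds count rounds, so each holds for both measures.

\paragraph*{Main Results.}
With $n$ states, a run has at most $n-1$ steps on $\Part$ and at most $n(n-1)$ steps on $\dAbs$. We prove three results. The constants in the lower bounds depend on $F$.
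\begin{itemize}
\item[(1)] There is one binary $\mu$-calculus operator with which $\GPT$ computes bisimulation equivalence in $O(\log n)$ suitably chosen steps on every Kripke structure of out-degree one. No finite set of $\mu$-calculus operators achieves $o(\log n)$ rounds on all these structures (Theorems~\ref{upper} and~\ref{loglower}).
\item[(2)] For every finite set $F$ of $\mu$-calculus operators there are Kripke structures with one atom and out-degree at most two on which bisimulation equivalence requires $\Omega(n)$ rounds. They are deterministic two-letter automata, and the operators may refer to the letters (Theorem~\ref{main}). A linear bound for stuttering equivalence follows (Corollary~\ref{stutter}).
\item[(3)] For every finite set $F$ of existential $\mu$-calculus operators there are Kripke structures with one atom and out-degree at most two on which simulation equivalence requires $\Omega(n^2)$ rounds on $\dAbs$ (Theorem~\ref{mainsim}).
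\end{itemize}
These are bounds on the iterations of $\GPT$, not on the running time of arbitrary algorithms.

By (1), the known hard instances for parallel partition refinement, which have one action~\cite{gmv23}, become easy once fixpoint operators are allowed. To obtain (2) we need a long region of the structure on which every operator is constant, whatever the algorithm has learned beyond the far end of that region. We use combination locks, where a wrong letter leads back to the initial state. The key fact (Lemma~\ref{collapse}) is that, in a region not yet split, if the state reached by an \emph{unbordered} prefix of the combination has the same logical type as the initial state, then so do all the states in between. Result (3) rests on a pumping argument for upward closed $\omega$-regular languages.

\section{Background}

\subsection{Notation and Preliminaries}

\paragraph{Structures.}
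A Kripke structure $(\Sigma,\to,\ell)$ has a total transition relation and a labelling $\ell$ of states by sets of atoms. Inputs of $\GPT$ are finite. Simulations and bisimulations relate only states with equal labels. A \emph{deterministic system} has, instead of $\to$, a successor $s\cdot a$ for each state $s$ and letter $a\in\{0,1\}$; this notation extends to words. Forgetting the letters gives a Kripke structure of out-degree at most two.

\paragraph{Words.}
For $u=u_0u_1\cdots$ we write $u[i,j)$ for $u_i\cdots u_{j-1}$. A word is \emph{unbordered} if no nonempty proper prefix of it is also a suffix of it.

\paragraph{Operators.}
An \emph{operator} is a formula $f(x_1,\dots,x_r)$ of the modal $\mu$-calculus in negation normal form. It may contain atoms and alternating fixpoints, and its free variables $x_j$ may occur negated. On each structure it defines a map $\wp(\Sigma)^r\to\wp(\Sigma)$. On deterministic systems we also allow the modalities $\EX_0$ and $\EX_1$, which follow a given letter. The size $|f|$ is the length of the formula. An operator is \emph{existential} if its only modality is $\EX$ and no $x_j$ occurs negated. Examples are $\EX$, $\mathrm{EU}$, $\mathrm{EG}$ and their fair versions. Throughout, $F$ is a finite nonempty set of operators.

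We use the following standard facts, see e.g.~\cite{bw18}. The $\mu$-calculus is invariant under bisimulation, expresses simultaneous fixpoints, and translates into monadic second-order logic (MSO). The Fischer-Ladner closure $\cl(f)$ contains $f$ and has at most $|f|$ elements. A formula $\psi\in\cl(f)$ holds at a state $s$ iff Verifier wins the evaluation game from the position $(\psi,s)$. In this game Verifier moves at $\vee$ and $\EX$, her opponent moves at $\wedge$ and $\AX$, and fixpoint formulae are unfolded. A finite play is decided by the truth of its final literal, and an infinite play by the set of formulae that occur infinitely often.

\subsection{Steps and Rounds}

The domains obtained by successive rounds on $\cA$ are
\[
A_0=\pad(P_\ell),\qquad
A_{i+1}=\big\langle A_i\cup\{f(\vec S)\mid f\in F,\ \vec S \text{ a tuple of sets in } A_i\}\big\rangle_\cA .
\]
A family \emph{separates} two states if one of its sets contains exactly one of them. By induction, the domain after $i$ steps of any run of $\GPT^\cA_F$ is included in $A_i$. On $\Part$, the domain $A_i$ also contains the meaning of every formula built from atoms, Boolean connectives and operators of $F$ in which the operators are nested at most $i$ deep.

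Suppose that $\EX\in F$. Operators map unions of bisimulation classes to such unions, so $\GPT^{\Part}_F$ outputs bisimulation equivalence. Existential operators preserve the family of sets that are upward closed for the simulation preorder, so for existential $F$ the output of $\GPT^{\dAbs}_F$ induces simulation equivalence. Some restriction is needed here, since adding $\AX$ would give bisimulation equivalence again.

A step on $\Part$ increases the number of blocks. A disjunctive domain $A$ is determined by the preorder $\{(s,t)\mid\forall S\in A.\ s\in S\Rightarrow t\in S\}$, and a step on $\dAbs$ removes a pair from it. This gives the upper bounds $n-1$ and $n(n-1)$.

\subsection{Types}

Fix an operator $f$. A \emph{model} is a structure together with sets $\vec S$ that interpret the free variables of $f$. The \emph{colour} of a state is the set of atoms and free variables of $f$ that hold there. Its \emph{type} $\tau(s)$ is the set of formulae of $\cl(f)$ that hold there. There are at most $2^{|f|}$ colours and at most $2^{|f|}$ types, and $f(\vec S)$ does not separate states of equal type. The next lemma is a form of the usual composition property.

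\begin{lemma}\label{comp}\
\begin{itemize}
\item[{\rm (i)}] Let $R$ be a relation on a deterministic model. Suppose that for each $(s,t)\in R$, either $\tau(s)=\tau(t)$, or $s$ and $t$ have the same colour and $(s\cdot a,t\cdot a)\in R$ for $a=0,1$. Then $\tau(s)=\tau(t)$ for all $(s,t)\in R$.
\item[{\rm (ii)}] There is a function $\delta_f$, depending only on $f$, such that $\tau(s)=\delta_f(\kappa,\tau(s\cdot0),\tau(s\cdot1))$ for every state $s$ of colour $\kappa$ in every deterministic model.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $(s,t)\in R$ and $\psi\in\tau(s)$. From $(\psi,t)$, Verifier copies a winning strategy for $(\psi,s)$, matching modal moves by their letters. The actual play and the copied play are then at positions $(\chi,t')$ and $(\chi,s')$ with $(s',t')\in R$, and $\chi$ holds at $s'$. As soon as $\tau(s')=\tau(t')$, the formula $\chi$ holds at $t'$ and she switches to a winning strategy for $(\chi,t')$. If this never happens, the two plays have the same formulae and colours, and hence the same winner. Thus $\psi\in\tau(t)$. The converse is symmetric.

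(ii) Let $s$ and $t$, possibly in different models, agree on their colours and on the types of their $0$-successors and of their $1$-successors. Apply (i) in the disjoint union of the models to the relation that consists of $(s,t)$ and all pairs of equal type. On triples that never occur we define $\delta_f$ arbitrarily.
\end{proof}

\section{Logarithmic Runs for Out-Degree One}

In this section every state $s$ has exactly one successor $g(s)$, and we work on $\Part$. Two states are bisimilar iff they have the same \emph{trace} $\ell(s)\,\ell(g(s))\,\ell(g^2(s))\cdots$.

\subsection{A Parity Operator}

Let $\Odd(S,T)$ be the component $X$ of the least solution of
\begin{align*}
X&=\EX\big((T\wedge S)\vee(\neg T\wedge S\wedge Y)\vee(\neg T\wedge\neg S\wedge X)\big),\\
Y&=\EX\big((T\wedge\neg S)\vee(\neg T\wedge S\wedge X)\vee(\neg T\wedge\neg S\wedge Y)\big).
\end{align*}
Thus $s\in\Odd(S,T)$ iff there is a least $k\geq1$ with $g^k(s)\in T$, and an odd number of the states $g(s),\dots,g^k(s)$ lie in $S$. In particular $\Odd(S,\Sigma)=\EX\,S$, and $\Odd(T,T)$ is the set of states that reach $T$ by at least one transition.

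Our run maintains a set $T$ of \emph{marks}, which belongs to the current domain and meets every cycle. Initially $T=\Sigma$. For a state $s$, let $k\geq 1$ be least with $g^k(s)\in T$ and put $\nx(s)=g^k(s)$. The \emph{segment} of $s$ is the sequence $s,g(s),\dots,g^{k-1}(s)$, and $w(s)$ is its sequence of labels. We write
\[
\Next(U)=\{s\mid\nx(s)\in U\}=\Odd(U\cap T,T).
\]
The run repeats the following \emph{phase}. Each value of $\Odd$ or $\Next$ is added to the domain, which costs one step unless it is there already. A phase therefore takes at most six steps.
\begin{center}
{\small
$\begin{array}{|l|}
\hline
~S:=\text{a union of blocks, each included independently with probability }1/2;~\\
~H:=S\mathbin{\triangle}\Odd(S\smallsetminus T,T);\\
~M:=(T\smallsetminus H)\cap\Next(H);\\
~E:=M\cup\big((T\cap\Odd(M,M))\smallsetminus\Odd(T,M)\big);\\
~R:=E\smallsetminus\Next(E);\\
~\text{add }\Next(R)\text{ to the domain};\\
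~T:=T\smallsetminus R;\\
\hline
\end{array}$}
\end{center}
Here $\triangle$ is symmetric difference, so $H$ is the set of states whose segment contains an odd number of states of $S$. For a mark $t$, let $\dist(t)$ be the least $i\geq0$ with $\nx^i(t)\in M$, or $\infty$ if there is none. Then $E$ is the set of marks for which $\dist$ is finite and even. By construction,
\begin{equation}\label{nonadj}
t\in M\Rightarrow\nx(t)\notin M,\qquad t\in R\Rightarrow\nx(t)\notin R .
\end{equation}
In particular $T\smallsetminus R$ still meets every cycle.

\begin{lemma}\label{hash}
If $w(s)\neq w(t)$ at the start of a phase then, given the earlier phases, the events $s\in H$ and $t\in H$ are independent and have probability $1/2$.
\end{lemma}
\begin{proof}
We claim that at the start of each phase there is a function $\rk:\Sigma\to\mathbb N$, constant on blocks, such that $\rk(s)>\rk(g(s))$ whenever $g(s)\notin T$. Initially take $\rk=0$. After a phase, increase $\rk$ by $1+\max\rk$ on $\Next(R)$, which is now a union of blocks. If $g(s)$ was not a mark, then $\nx(s)=\nx(g(s))$ and the inequality persists. If $g(s)\in R$, then $s\in\Next(R)$ and, by (\ref{nonadj}), $g(s)\notin\Next(R)$, so the inequality now holds.

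Hence the states of a segment lie in distinct blocks. The set of these blocks determines the labels of the segment, since $\rk$ orders the blocks and each block has one label. The segments of $s$ and $t$ thus give distinct nonempty sets of blocks. The two events are then described by distinct nonzero linear forms over $\mathbb F_2$ in the random bits, and two such forms are linearly independent.
\end{proof}

Let $\Lambda(s)$ be the set of marks reachable from $s$ by zero or more transitions, and put $\lambda(s)=|\Lambda(s)|-1\geq 0$.

\begin{lemma}\label{shrink}
Suppose that distinct states have distinct traces. Then, for each $s$, the expected value of $\lambda(s)$ after a phase is at most $19/20$ of its value before the phase.
\end{lemma}
\begin{proof}
We first show that if $\dist(t)<\infty$ then one of $t$, $\nx(t)$, $\nx^2(t)$ lies in $R$. If $\dist(t)$ is even and positive, then $t\in R$. If $\dist(t)=0$ and $t\notin R$, then $\nx(t)\in E\smallsetminus M$ by (\ref{nonadj}), so $\nx(t)\in R$ by the first case. If $\dist(t)$ is odd, one of these two cases applies to $\nx(t)$.

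Let $\lambda(s)\geq1$. We find a mark $t\in\Lambda(s)$ with $w(t)\neq w(\nx(t))$ that is reachable from all the marks of $\Lambda(s)$ except at most one. If the cycle reached from $s$ has several marks, their words $w$ are not all equal, because their traces differ; so we can take $t$ on the cycle. Otherwise the cycle has one mark $t^*$, and we take the last mark $t$ before the cycle. The traces of $t$ and $t^*$ are $w(t)w(t^*)^\omega$ and $w(t^*)^\omega$, so $w(t)\neq w(t^*)$.

By Lemma~\ref{hash}, $t\in M$ with probability $1/4$. In that case $\dist$ is finite on at least $\lambda(s)$ marks of $\Lambda(s)$. The graph of $\nx$ on $\Lambda(s)$ is a possibly empty path leading into a cycle, so at most five of its marks reach a given mark within two applications of $\nx$. Hence $|R\cap\Lambda(s)|\geq\lambda(s)/5$, and the expected decrease is at least $\lambda(s)/20$.
\end{proof}

\begin{theorem}\label{upper}
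On every Kripke structure with $n$ states and out-degree one, $\GPT^{\Part}_{\{\Odd\}}$ has a run that terminates with bisimulation equivalence after $O(\log n)$ steps.
\end{theorem}
\begin{proof}
A run on the bisimulation quotient lifts, by taking preimages, to a run of the same length on the structure. We may therefore assume that distinct states have distinct traces, and it suffices to reach the discrete partition.

By Lemma~\ref{shrink}, after $\lceil20\ln(4n^2)\rceil$ phases the expectation of $\sum_s\lambda(s)$ is at most $1/4$. So, with probability at least $3/4$, all the $\lambda(s)$ vanish from then on. Each state $s$ then has the trace $w(s)\,w(\nx(s))^\omega$. Distinct states $s,t$ consequently satisfy $w(s)\neq w(t)$ or $w(\nx(s))\neq w(\nx(t))$. By Lemma~\ref{hash}, each further phase separates them, by $H$ or by $\Next(H)$, with probability at least $1/2$. After $\lceil\log_2(4n^2)\rceil$ further phases, some pair remains together with probability at most $1/4$. The run thus succeeds with probability at least $1/2$.
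\end{proof}

\subsection{Optimality}

\begin{theorem}\label{loglower}
For every $F$, reaching bisimulation equivalence on Kripke structures with $n$ states and out-degree one takes $\Omega(\log n)$ rounds in the worst case.
\end{theorem}
\begin{proof}
Consider the infinite path with transitions $i+1\to i$ and $0\to0$, where only $0$ satisfies the atom $p$. Its states are pairwise non-bisimilar, and restricting the domains $A_j$ to $\{0,\dots,n-1\}$ gives the domains of the path with $n$ states. Let $q$ bound the number of types of each operator, and put $Q=(q+1)!$. We show by induction that each set in $A_j$ is periodic with period $Q^j$ from the state $Q^j$ on. This is clear for $j=0$.

Let the arguments of $f\in F$ have this property. By Lemma~\ref{comp}~(ii), with both letters acting as $g$, the type of $i+1$ is determined by its colour and by $\tau(i)$. So $\tau(Q^j),\tau(2Q^j),\tau(3Q^j),\dots$ is an orbit of a map on at most $q$ elements. After $q$ terms it has period $q!$. Hence $\tau$ has period $q!\,Q^j$ from $(q+1)Q^j$ on, which gives the claim for $j+1$. It follows that $A_j$ does not separate the states $Q^j$ and $2Q^j$.
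\end{proof}

\section{A Linear Lower Bound for Bisimulation Equivalence}

We continue to work on $\Part$. The operator $\Odd$ succeeds by counting along a path, and one might expect that adding loops is enough to prevent counting. It is not.

\begin{example}
Add a loop $i\to i$ at each state of the path above. Consider the greatest solution of the following equations, with indices modulo $3$:
\[
X_j=(p\wedge[j=0])\vee\big(\neg p\wedge\EX\,X_j\wedge\EX\,X_{j-1}\wedge\AX(X_j\vee X_{j-1})\big).
\]
The sets $X_j=\{i\mid i\equiv j\bmod 3\}$ are a solution. Conversely, suppose that in some solution the state $i-1$ lies in no set other than $X_j$. The conjunct with $\AX$ excludes $i\in X_{j-1}$, and then the conjunct $\EX\,X_{j-1}$ excludes $i\in X_j$. By induction, the residue classes are the greatest solution. A single round therefore separates all neighbouring states. \qed
\end{example}

\subsection{Combination Locks}

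The \emph{lock} with combination $u=u_0\cdots u_{N-1}\in\{0,1\}^N$ is the deterministic system with states $0,\dots,N$ and transitions
\[
i\cdot u_i=i+1,\qquad i\cdot(1-u_i)=0\quad(i<N),\qquad N\cdot0=N\cdot1=N .
\]
Only $N$ satisfies the atom $p$. These automata go back to Moore~\cite{moo56}. The state $i$ is at distance $N-i$ from $p$, so no two states are bisimilar, with or without the letters.

\begin{lemma}\label{collapse}
Fix an operator and a model on a lock, and let $1\leq b<N$. Suppose that the states $0,\dots,b$ have the same colour, that $u[0,b)$ is unbordered, and that $\tau(b)=\tau(0)$. Then the states $0,\dots,b$ all have the same type.
\end{lemma}
\begin{proof}
By induction on $w$, if $0\cdot w=i<N$ then $u[0,i)$ is a suffix of $w$. Also, $1\cdot w=0\cdot u_0w$. Hence, if $i=0\cdot w$ and $j=1\cdot w$ are both below $N$, then $u[0,i)$ and $u[0,j)$ are both suffixes of $u_0w$. The shorter of these two words is then both a prefix and a suffix of the longer. Since $u[0,b)$ is unbordered,
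\begin{equation}\label{sync}
\max(0\cdot w,\,1\cdot w)=b\quad\Longrightarrow\quad\min(0\cdot w,\,1\cdot w)\in\{0,b\}.
\end{equation}

Let $R$ be the set of pairs $(0\cdot w,1\cdot w)$, for $w\in\{0,1\}^*$, in which both states are at most $b$. If both states of a pair in $R$ are below $b$, then they have the same colour and both successor pairs lie in $R$. Otherwise they have the same type, by (\ref{sync}). Since $(0,1)\in R$, Lemma~\ref{comp}~(i) gives $\tau(1)=\tau(0)$.

Let $e=\tau(0)$ and let $\kappa$ be the common colour. The successors of $0$ are $0$ and $1$, so $\delta_f(\kappa,e,e)=e$. The successors of any $i<b$ are $0$ and $i+1$. Starting from $\tau(b)=e$, downward induction gives $\tau(i)=e$ for all $i\leq b$.
\end{proof}

\subsection{Choosing the Combination}

We now need a combination in which the type of the initial state recurs at bounded intervals, at the ends of unbordered prefixes. These two requirements conflict. The easy way to get unbordered prefixes is to begin with a factor that never occurs again, but an operator might detect that factor. We therefore begin with a factor that the given operators cannot single out.

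Let $k=\max_{f\in F}|f|$ and $q=2^k$. Each triple $(f,\kappa,e)$, where $f\in F$, $\kappa$ is a colour and $e\subseteq\cl(f)$, defines an automaton with state set $\wp(\cl(f))$ and transition maps
\[
\eta_0(x)=\delta_f(\kappa,x,e),\qquad\eta_1(x)=\delta_f(\kappa,e,x).
\]
It reads words from right to left: $\eta_{a_1\cdots a_l}=\eta_{a_1}\circ\cdots\circ\eta_{a_l}$. We call these the \emph{type automata}. There are at most $D=|F|\,q^2$ of them, each has at most $q$ states, and they depend on $F$ only. Put $K=Dq^2+1$, and call the words $\sigma_j=1^j0^j$, for $1\leq j\leq K$, \emph{syllables}.

\begin{lemma}\label{word}
There are an index $J$ and a nonempty concatenation $v$ of at most $Dq^3$ syllables other than $\sigma_J$ such that the following holds for every type automaton and each of its states $x$.
\begin{itemize}
\item[{\rm (i)}] $\eta_{\sigma_J}(x)=\eta_{\sigma_j}(x)$ for some $j\neq J$.
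\item[{\rm (ii)}] There is a nonempty set $Z$ of states, closed under all the maps $\eta_{\sigma_j}$, each element of which equals $\eta_{v'}(x)$ for some suffix $v'$ of $v$ made of whole syllables.
\end{itemize}
\end{lemma}
\begin{proof}
For a given automaton and state $x$, at most $q$ indices $j$ give a value $\eta_{\sigma_j}(x)$ that no other index gives. This excludes at most $Dq^2<K$ indices altogether. Any remaining index $J$ satisfies (i).

For each automaton, consider the graph with the edges $x\to\eta_{\sigma_j}(x)$, for $j\neq J$. By (i), its bottom strongly connected components are closed under $\eta_{\sigma_J}$ as well. From any state, a walk of length at most $q(q-1)$ enters such a component and visits all its states. Start with $v$ equal to one syllable other than $\sigma_J$. For each of the at most $Dq$ pairs of an automaton and a state $x$, in turn, prepend to $v$ the syllables of such a walk from $\eta_v(x)$. This establishes (ii) for that pair, and prepending further syllables preserves it. In total we use at most $1+Dq^2(q-1)\leq Dq^3$ syllables.
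\end{proof}

\begin{lemma}\label{unb}
A concatenation of syllables that begins with $\sigma_J$ and has no other syllable equal to $\sigma_J$ is unbordered.
\end{lemma}
\begin{proof}
Let $z$ be a nonempty word that is both a prefix and a suffix. It ends with $0$, so it begins with $1^J0^i$, where $1\leq i\leq J$ and $0^i$ is a maximal run of zeros in $z$. In the occurrence of $z$ as a suffix, this run is maximal in the whole word. It therefore belongs to a syllable $\sigma_i$ and is preceded by a maximal run of exactly $i$ ones. Hence $J\leq i$, and so $i=J$. This syllable must be the first one, and $z$ is the whole word.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{main}
Let $F$ be a finite set of operators of size at most $k$, and let $c=12\,|F|^2\,2^{9k}$. For every $n\geq3$ there is a lock with $n$ states on which $A_i$ does not separate the states $0$ and $1$ for any $i\leq(n-3)/c$.
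\end{theorem}
\begin{proof}
Take $J$ and $v$ from Lemma~\ref{word}, and let $u$ be the prefix of length $N=n-1$ of $\sigma_Jv^\omega$. Since $K\leq2Dq^2$, we have $|\sigma_J|\leq4|F|q^4$ and $|v|\leq2K\cdot Dq^3\leq4|F|^2q^9$. Thus $|\sigma_J|+2|v|\leq c$. We prove the following claim.
\begin{quote}
Let $c\leq h<N$ and $f\in F$. If no set of the tuple $\vec S$ separates two of the states $0,\dots,h$, then $f(\vec S)$ separates no two of the states $0,\dots,h-c$.
\end{quote}

In the model given by $\vec S$, the states $0,\dots,h$ have a common colour $\kappa$. Let $e=\tau(0)$, and consider the type automaton of $(f,\kappa,e)$. For $i\leq h$ the letter $u_i$ leads from $i$ to $i+1$ and the other letter leads to $0$, so $\tau(i)=\eta_{u_i}(\tau(i+1))$. Hence
\begin{equation}\label{back}
\tau(i)=\eta_{u[i,j)}(\tau(j))\qquad\text{for }i\leq j\leq h .
\end{equation}

Let $j\leq h$ be greatest such that $u[0,j)=\sigma_Jv^l$ for some $l$. Then $l\geq1$ and $j>h-|v|$. Let $Z$ be the set given by Lemma~\ref{word}~(ii) for $x=\tau(j)$. Reading $u[0,j)$ from the right, the automaton enters $Z$ within the last copy of $v$, and no syllable takes it out of $Z$. By (\ref{back}), $e=\tau(0)\in Z$. So $e=\eta_{v'}(\tau(j))$ for some suffix $v'$ of $v$ made of whole syllables.

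Put $b=j-|v'|$. Then $1\leq b\leq h$, and $\tau(b)=e$ by (\ref{back}). The word $u[0,b)$ is unbordered by Lemma~\ref{unb}. By Lemma~\ref{collapse}, the states $0,\dots,b$ have the same type. Since $b>h-2|v|\geq h-c$, the claim follows.

The domain $A_0$ separates no two of the states $0,\dots,n-2$, and Boolean operations separate no new pairs. By the claim and induction, $A_i$ separates no two of the states $0,\dots,n-2-ic$, as long as $n-2-ic\geq0$. For $i\leq(n-3)/c$ these states include $0$ and $1$.
\end{proof}

Operators that do not mention the letters are a special case, so the theorem applies to Kripke structures of out-degree at most two. Since $c$ is singly exponential in $k$, it also covers slowly growing languages: if the total size of the operators is $o(\log n)$, then $n^{1-o(1)}$ rounds are needed. In logical terms it reads as follows.

\begin{corollary}
For every temporal logic generated by the Boolean connectives and finitely many $\mu$-calculus operators, there are deterministic systems with $n$ states that contain two non-bisimilar states which no formula of nesting depth $o(n)$ distinguishes.
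\end{corollary}

The Groote-Vaandrager algorithm~\cite{gv90} for divergence blind stuttering equivalence is also an instance of $\GPT$~\cite{rt08}. Additional operators do not improve its worst-case number of iterations either.

\begin{corollary}\label{stutter}
For every $F$ there are Kripke structures with $2n$ states and out-degree at most two in which two states that are not divergence blind stuttering equivalent remain unseparated for $\Omega(n)$ rounds.
\end{corollary}
\begin{proof}
Given a lock, add a copy $i'$ of each state $i$, label the copies by a second atom, and take the transitions $i'\to i$, $i\to(i\cdot0)'$ and $i\to(i\cdot1)'$. Every transition changes the label, so stuttering equivalence coincides with bisimilarity, which distinguishes $0$ from $1$.

A set of states of this structure is a pair of sets of states of the lock. Under this correspondence $\EX$ maps $(X,Y)$ to $(\EX\,Y,X)$, $\AX$ maps it to $(\AX\,Y,X)$, and a fixpoint becomes a simultaneous fixpoint of two variables. Each $r$-ary $f\in F$ thus becomes a pair of $2r$-ary operators, which do not depend on the lock. Let $F^*$ be the set of these operators. By induction, each set in the $i$-th domain for $F$ is a pair of sets in the $i$-th domain for $F^*$ on the lock. Now choose the lock by applying Theorem~\ref{main} to $F^*$.
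\end{proof}

\section{A Quadratic Lower Bound for Simulation Equivalence}

We now work on $\dAbs$, with a finite set $F$ of existential operators. By adding dummy variables we assume that they all have arity $r$. Put $\rho=r+1$ and $\Gamma=\wp(\{0,\dots,r\})$.

\subsection{Pumping in Upward Closed Languages}

A word $\alpha\in\Gamma^\omega$ and a set $\zeta\subseteq\{1,\dots,r\}$ define a model with states $0,1,2,\dots$ and $z$. Its transitions are $h\to h+1$, $z\to z$, and $h\to z$ whenever $0\in\alpha_h$. The atom $p$ holds only at $z$, and other atoms hold nowhere. For $j\geq1$, the variable $x_j$ holds at $h$ iff $j\in\alpha_h$, and at $z$ iff $j\in\zeta$. For $f\in F$ and $\psi\in\cl(f)$, let $L_{\psi,\zeta}$ be the set of words $\alpha$ for which $\psi$ holds at the state $0$.

These finitely many languages are MSO-definable, and hence accepted by B\"uchi automata~\cite{buc62}. They are \emph{upward closed} for letterwise inclusion, because an existential formula stays true when transitions are added and the sets interpreting its variables grow. Let $N\geq 1$ bound the number of states of each of these automata, and put
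\[
m=2\rho^2N .
\]
Call a set of natural numbers \emph{sparse} if any $m$ consecutive numbers include at most $\rho$ of its elements.

\begin{lemma}\label{pump}
Let $L$ be one of the languages $L_{\psi,\zeta}$. Let $\alpha\in L$, $\beta\in\Gamma^\omega$ and $\gamma,\gamma'\in\Gamma$ be such that:
\begin{itemize}
\item[{\rm (i)}] $\alpha_h\subseteq\gamma'$ and $\gamma\subseteq\beta_h$ for all $h$;
\item[{\rm (ii)}] the sets $\{h\mid\alpha_h\neq\gamma\}$ and $\{h\mid\beta_h\neq\gamma'\}$ are sparse;
\item[{\rm (iii)}] $\alpha_h\subseteq\beta_h$ for $h<m$.
\end{itemize}
Then $\beta\in L$.
\end{lemma}
\begin{proof}
Since $m\geq(\rho+1)N$, any $m$ consecutive letters of $\alpha$ contain the factor $\gamma^N$. So $\alpha=w_0\gamma^Nw_1\gamma^Nw_2\cdots$, with $|w_i|<m$ for all $i$. Fix an accepting run on $\alpha$. On the factor $\gamma^N$ that precedes $w_i$, it contains a loop of some length $l_i\in[1,N]$. Repeating these loops shows that
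\[
\alpha'=w_0\,\gamma^{N+j_1l_1}\,w_1\,\gamma^{N+j_2l_2}\,w_2\cdots
\]
belongs to $L$ for all $j_1,j_2,\ldots\geq0$.

We choose $j_1,j_2,\dots$ in turn from $[0,2\rho^2]$. As $j_i$ varies, $w_i$ stays within an interval of length $|w_i|+2\rho^2N\leq2m$. This interval has at most $2\rho$ positions where $\beta$ differs from $\gamma'$, and $w_i$ has at most $\rho$ letters other than $\gamma$. A given such letter lands on a given such position for at most one value of $j_i$. One of the $2\rho^2+1$ values therefore avoids all these coincidences.

With these choices, each position $h\geq|w_0|$ has $\alpha'_h=\gamma$ or $\beta_h=\gamma'$, and so $\alpha'_h\subseteq\beta_h$ by (i). For $h<|w_0|$ the same inclusion follows from (iii). Since $L$ is upward closed, $\beta\in L$.
\end{proof}

\subsection{Two Cycles}

Our structure is a variant of the co-wheels of Berkholz and Verbitsky~\cite{bv18}, with cycle lengths that differ by exactly $m$. Choose $d>m$ with $d\equiv1\pmod m$, and put $d'=d+m$ and $I=d(d-1)/m$. The states are $a_i$, with indices modulo $d$, $b_i$, with indices modulo $d'$, and three further states $z,s,t$. Only $z$ satisfies $p$. The transitions are
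\begin{gather*}
a_i\to a_{i-1},\qquad b_i\to b_{i-1},\qquad a_0\to z,\qquad b_i\to z\quad(i\not\equiv0\bmod d'),\qquad z\to z,\\
s\to a_I,\qquad s\to b_I,\qquad t\to b_I .
\end{gather*}
Let $\varphi_0=\EX\,p$ and $\varphi_{i+1}=\EX(\neg p\wedge\varphi_i)$. By induction, $\varphi_i$ holds at $a_i$ and fails at $b_i$. Thus $\varphi_{I+1}$ holds at $s$ and fails at $t$, and these two states are not simulation equivalent.

Since $d$ and $d'$ are coprime, each pair of an $a$-state and a $b$-state is $(a_i,b_i)$ for exactly one $i\in[0,dd')$. For $1\leq T\leq I$, let $\mathcal D_T$ be the family of sets $S$ such that
\[
s\in S\Leftrightarrow t\in S\qquad\text{and}\qquad a_i\in S\Rightarrow b_i\in S\quad\text{for all }i\in[T,dd').
\]
Each $\mathcal D_T$ is a disjunctive domain, these domains grow with $T$, and $\pad(P_\ell)\subseteq\mathcal D_1$.

\begin{lemma}\label{sparse}
Let $S\in\mathcal D_I$ contain some $a$-state and omit some $b$-state. Then any $m$ consecutive $a$-states include at most one state in $S$, and any $m$ consecutive $b$-states include at most one state outside $S$.
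\end{lemma}
\begin{proof}
Fix $b_l\notin S$ with $0\leq l<d'$. For an $a$-state $a\in S$, write $(a,b_l)=(a_i,b_i)$ with $i\in[0,dd')$. Then $i<I$, so $i=l+yd'$ with $0\leq y<(d-1)/m$. Since $d'\equiv m\pmod d$, we get $a=a_{l+ym}$. For distinct $y$ in this range, these states are at distance at least $m$ in both directions around the cycle.

Symmetrically, fix $a_l\in S$ with $0\leq l<d$. Each $b$-state outside $S$ is $b_{l+yd}=b_{l-ym}$ with $0\leq y<(d-1)/m$, and these states are also at least $m$ apart in both directions.
\end{proof}

\begin{lemma}\label{advance}
Let $1\leq T\leq I-m$, $f\in F$ and $S_1,\dots,S_r\in\mathcal D_T$. Then $f(\vec S)\in\mathcal D_{T+m}$.
\end{lemma}
\begin{proof}
Let $S_0$ be the set of predecessors of $z$. It lies in $\mathcal D_1\subseteq\mathcal D_T$. Let $\gamma$ be the set of indices $j\in\{0,\dots,r\}$ such that $S_j$ contains all the $b$-states. Let $\gamma'$ consist of $\gamma$ and of the indices $j$ such that $S_j$ contains some $a$-state. Put $\zeta=\{j\geq1\mid z\in S_j\}$.

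Fix $i\in[T+m,dd')$. We claim that every $\psi\in\cl(f)$ that holds at $a_i$ holds at $b_i$. Define
\[
\hat\alpha_h=\{j\mid a_{i-h}\in S_j\},\quad
\hat\beta_h=\{j\mid b_{i-h}\in S_j\},\quad
\alpha_h=\hat\alpha_h\cup\gamma,\quad
\beta_h=\hat\beta_h\cap\gamma' .
\]
By bisimulation invariance, $\psi$ holds at $a_i$ iff $\hat\alpha\in L_{\psi,\zeta}$, and it holds at $b_i$ iff $\hat\beta\in L_{\psi,\zeta}$. We check the conditions of Lemma~\ref{pump} for $\alpha$ and $\beta$. Condition (i) follows from the definitions of $\gamma$ and $\gamma'$. For (ii), note that $\alpha_h\neq\gamma$ requires $a_{i-h}\in S_j$, and $\beta_h\neq\gamma'$ requires $b_{i-h}\notin S_j$, in both cases for some $j\in\gamma'\smallsetminus\gamma$. There are at most $\rho$ such indices, and Lemma~\ref{sparse} applies to each of them. Condition (iii) holds because $i-h\geq T$ for $h<m$, so that $\hat\alpha_h\subseteq\hat\beta_h$. Upward closure and Lemma~\ref{pump} now give
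\[
\hat\alpha\in L_{\psi,\zeta}\ \Rightarrow\ \alpha\in L_{\psi,\zeta}\ \Rightarrow\ \beta\in L_{\psi,\zeta}\ \Rightarrow\ \hat\beta\in L_{\psi,\zeta},
\]
which proves the claim. In particular, $a_i\in f(\vec S)$ implies $b_i\in f(\vec S)$.

It remains to compare $s$ and $t$, which have the same colour. Suppose that Verifier wins from $f$ at one of these two states. At the other state she copies her strategy up to the first modal move, if there is one. That move is hers, because $f$ is existential. In the copied play it leads to a position $(\psi,a_I)$ or $(\psi,b_I)$ at which $\psi$ is true. Since $T+m\leq I<dd'$, the claim shows that $\psi$ holds at $b_I$ in both cases. She moves to $(\psi,b_I)$, which is possible from both $s$ and $t$, and wins from there. Hence $s\in f(\vec S)$ iff $t\in f(\vec S)$.
\end{proof}

\begin{theorem}\label{mainsim}
For every finite set $F$ of existential operators there is $\varepsilon>0$ such that, for all large $n$, some Kripke structure with at most $n$ states, one atom and out-degree at most two contains two states that are not simulation equivalent and are not separated within $\varepsilon n^2$ rounds on $\dAbs$.
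\end{theorem}
\begin{proof}
The structure above has $2d+m+3$ states, so we can choose $d=n/2-O(m)$. By Lemma~\ref{advance} and induction, $A_i\subseteq\mathcal D_{1+im}$ whenever $1+im\leq I$. So $A_i$ does not separate $s$ and $t$ for any $i\leq(I-1)/m$. This bound is $(1-o(1))\,n^2/(4m^2)$, and $m$ depends on $F$ only.
\end{proof}

Ranzato and Tapparo~\cite{rt08} bound the number of iterations of their simulation algorithm by $O(|P_{\mathrm{sim}}|^2)$, where $|P_{\mathrm{sim}}|\leq n$ is the number of simulation equivalence classes. By Theorem~\ref{mainsim}, this bound cannot be improved by choosing the refiners differently or by adding finitely many existential operators.

\section{Related Work}

The closest results concern refinement by predecessors. Groote, Martens and de Vink~\cite{gmv23} prove an $\Omega(n)$ bound for parallel partition refinement, in a model where each split is justified by a single transition. Their instances are deterministic with one action, so Theorem~\ref{upper} applies to them. Theorem~\ref{main} restores the linear bound, with two actions, for splits justified by any finite set of $\mu$-calculus operators. They also prove a lower bound on sequential work, which is a different measure from ours. Berkholz and Verbitsky~\cite{bv18} prove quadratic bounds on the depth of constraint propagation, using among other examples two cycles of coprime lengths. We took that construction from them. The choice of the lengths and the pumping argument are what extends the bound to fixpoint operators.

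For out-degree one, Paige, Tarjan and Bonic~\cite{ptb85} give a linear sequential algorithm, and J\'aJ\'a and Ryu~\cite{jr94} a parallel algorithm with logarithmic time. Both use techniques outside partition refinement. Theorem~\ref{upper} does not improve their running times; it shows that logarithmically many iterations suffice within $\GPT$. Its thinning of marks follows the familiar pattern of list contraction and of signature encodings of strings~\cite{msu97}. Martens and Wijs~\cite{mw24} speed up parallel refinement on some families of automata by adding transitions for the words $a^{2^i}$, a set of operators that grows with $n$. Deterministic automata can be minimized in polylogarithmic parallel time through reachability on pairs of states~\cite{ch92}. By Theorem~\ref{main}, no fixed set of $\mu$-calculus operators on sets of states gives a comparable number of rounds.

The composition method behind Lemma~\ref{comp} is classical. The use of an automaton with resets, together with a repeated type along it, was suggested by Carayol and L\"oding's proof~\cite{cl07} of the Gurevich-Shelah theorem that MSO defines no choice function on the binary tree. Their argument refutes one formula by pumping a run. Here all the types in a long region must coincide, since any difference could be exploited in later rounds, and this is the purpose of the unbordered prefixes. Nested operators have also been studied for their expressive power, in the until hierarchy~\cite{ew00}, in the absence of a finite basis for $\mathrm{CTL}^*$~\cite{rm01}, and through wreath products of forest algebras~\cite{bsw12}. In our setting $\EX$ already defines every bisimulation class, and the issue is the nesting depth needed as a function of the size of the structure.

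\section{Conclusion and Future Work}

The choice of language can shorten the runs of $\GPT$ exponentially on structures of out-degree one. From out-degree two on, the worst case has the order of the height of the lattice of abstract models: it is $\Theta(n)$ for bisimulation equivalence with any finite set of $\mu$-calculus operators that contains $\EX$, and $\Theta(n^2)$ for simulation equivalence with any such set of existential operators.

We have not determined the best dependence on the size $k$ of the operators. Theorem~\ref{main} leaves room for a speed-up that is exponential in $k$, and we do not know whether one is attainable on all deterministic systems. Our proof also relies on the cycles created by resets, and it leaves open the number of rounds needed on deterministic systems whose only cycles are loops at sink states.

\end{document}
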